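# Limits of Anderson Acceleration for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Anderson acceleration has been proposed as a way to speed up federated splitting algorithms at the server, and the size of its gain was left open. We study this question first for least squares, when one round is an affine map with symmetric linear part between $0$ and $qI$, $q<1$. This covers `FedProx`, and also `FedAvg` and `FedRP` with small steps. We show that the worst convergence factor with memory $\tau$, over all initial windows, is exactly the number $\rho$ for which the matrix $(\rho^{|i-j|})$ of order $\tau+2$ has smallest eigenvalue $1-q$. This factor improves strictly with $\tau$ but always exceeds $q^2$, so no finite memory halves the asymptotic worst-case number of rounds. For `FedProx` and `FedRP`, the same factor is attained from a single initial model if the step size takes sufficiently many distinct values before it is fixed. Finally, for $\tau\ge2$ and any finite horizon, an arbitrarily small perturbation of a quadratic loss can make the accelerated proximal algorithms follow, from the third round on and to any accuracy, any prescribed points on a line.

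## 1 Introduction

In federated learning (FL), a server trains a model on data that stay with the users, and the main cost is the number of communication rounds. Widely studied algorithms include `FedAvg` [1], `FedProx` [2] and `FedSplit` [3]. Malekmohammadi, Shaloudegi, Hu and Yu [4] placed these, together with two further algorithms `FedPi` and `FedRP`, in a single fixed-point scheme. They proposed to speed up the whole scheme by Anderson acceleration [5] at the server and reported gains in experiments. They left open a theoretical account of this gain and its relation to momentum.

In this work, we determine how much such an account can promise. Consider an affine contraction with factor $q$. With unlimited memory, Anderson acceleration is essentially GMRES [6]. With a finite memory $\tau$, as in [4], its convergence factor is at most $q$ [7] and depends on the initialization [8]. The closest work to ours is that of Garner, Lerman and Zhang [9], who proved an improved factor for symmetric maps. Their bound is the same for all $\tau\ge1$. Recently, Lerman and Zhang [10] characterized when a given memory suffices to beat $q$. To our knowledge, the exact factor for positive semidefinite maps was not known for any $\tau\ge2$.

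We find this factor, $\rho_\tau(q)$, for every $\tau$, with the worst case taken over initial windows. The asymptotic saving in rounds is $\log\rho_\tau(q)/\log q$. It is always below $2$, and as $q\to1$ it tends to
$$1+\cos\frac{\pi}{\tau+2}.$$
In contrast, the saving from tuned server momentum on least squares is unbounded as $q\to1$ [11].

One may hope that a server that starts from a single model never meets a bad window. Here a feature of FL stressed in [4] becomes relevant: the fixed point of `FedProx` moves with the step size. We show that for every sufficiently long warm-up with distinct step sizes, some least-squares problem leads the server exactly into the worst window. For `FedProx` on least squares with a single initial model and a step size that is constant from the first round, we prove only the upper bound.

Section 2 fixes the notation. Section 3 contains the upper bound, the two matching constructions and a comparison of the algorithms. Section 4 treats non-quadratic losses, and Sect. 5 concludes.

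## 2 Background

There are $m$ users with convex losses $f_i:\mathbb R^d\to\mathbb R$ and positive weights $\lambda_i$ that sum to one. The proximal map is $\mathsf P_f^\eta(w)=\operatorname{argmin}_z f(z)+\frac1{2\eta}\|z-w\|^2$. On $\mathbb R^{dm}$, let $\mathsf P_{\mathsf f}^\eta$ apply each user's proximal map to its own block, and let $\mathsf P_H$ replace every block by the weighted average. One round of the scheme of [4] is
$$\mathsf T=(1-\gamma)\,\mathrm{id}+\gamma\big[(1-\beta)\,\mathrm{id}+\beta\mathsf P_H\big]\big[(1-\alpha)\,\mathrm{id}+\alpha\mathsf P_{\mathsf f}^\eta\big].\tag{1}$$
The choices $(\alpha,\beta,\gamma)=(1,1,1)$, $(2,1,1)$, $(2,2,1)$ and $(2,2,\frac12)$ give `FedProx`, `FedRP`, `FedSplit` and `FedPi`. `FedAvg` is `FedProx` with $k$ gradient steps in place of the proximal map. In `FedAvg`, `FedProx` and `FedRP` all users hold the same model, so we regard $\mathsf T$ as a map on $\mathbb R^d$.

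In round $t$ the server sends $w_t$ and obtains the *reply* $g_t=\mathsf Tw_t$, computed with the current step size. The residual is $r_t=g_t-w_t$. Anderson acceleration with memory $\tau$ uses the window $J_t=\{\max(0,t-\tau),\dots,t\}$ and sets
$$\pi\in\operatorname*{argmin}_{\sum_j\pi_j=1}\Big\|\sum_{j\in J_t}\pi_jr_j\Big\|,\qquad y_t=\sum_{j\in J_t}\pi_jr_j,\qquad w_{t+1}=\sum_{j\in J_t}\pi_jg_j.\tag{2}$$
It may start from a *given window* $w_0,\dots,w_\tau$, using (2) for $t\ge\tau$. It may also start from a *single model* $w_0$, using (2) for all $t\ge0$. The second case is a special case of the first.

The vector $y_t$ is the unique point of the affine hull of $\{r_j:j\in J_t\}$ that satisfies
$$\langle y_t,r_j\rangle=\|y_t\|^2\qquad\text{for all }j\in J_t.\tag{3}$$
Our upper bound allows any minimizer $\pi$. In all our examples the residuals in each window are linearly independent, so $\pi$ is unique and agrees with the closed form in [4, Eq. (45)].

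For least squares, $f_i(w)=\frac12\|A_iw-b_i\|^2$, put $Q_i=A_i^\top A_i$ and assume $\sum_iQ_i\succ0$. Then `FedProx`, `FedRP` and `FedAvg` are affine maps, with linear parts
$$\sum_i\lambda_i(I+\eta Q_i)^{-1},\qquad 2\sum_i\lambda_i(I+\eta Q_i)^{-1}-I,\qquad\sum_i\lambda_i(I-\eta Q_i)^k,$$
respectively. Hence
$$\mathsf Tw=w^*+M(w-w^*),\qquad M=M^\top,\quad 0\preceq M\preceq qI,\quad 0<q<1.\tag{4}$$
This holds for `FedProx` with any $\eta>0$, and for `FedRP` and `FedAvg` whenever $\eta Q_i\preceq I$ for all $i$. Rates are measured to the fixed point $w^*$, which need not minimize $\sum_i\lambda_if_i$.

Our main tool is the Kac–Murdock–Szegő matrix $K_n(\rho)=(\rho^{|i-j|})_{i,j=0}^{n-1}$, whose smallest eigenvalue we denote by $\ell_n(\rho)$. We use three classical facts [12], valid for $0<\rho<1$:

- $K_n(\rho)$ is positive definite.
- For $n\ge2$, the matrix $(1-\rho^2)K_n(\rho)^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$.
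- $\ell_n(\rho)\to\frac{1-\rho}{1+\rho}$ as $n\to\infty$.

**Lemma 1** *For $q\in(0,1)$ and $\tau\ge0$, there is a unique $\rho_\tau=\rho_\tau(q)\in(0,1)$ with*
$$\ell_{\tau+2}(\rho_\tau)=1-q.\tag{5}$$
*It satisfies $\ell_{\tau+1}(\rho_\tau)>1-q$. The sequence $\rho_\tau$ decreases strictly from $\rho_0=q$ to the limit $q/(2-q)$, which exceeds $q^2$. Moreover,*
$$\lim_{q\to1}\frac{\log\rho_\tau(q)}{\log q}=1+\cos\frac\pi{\tau+2}.$$

*Proof* An eigenvector of an irreducible tridiagonal matrix has a nonzero last entry. If $\ell_{n+1}(\rho)=\ell_n(\rho)$, a minimizing eigenvector of $K_n$ padded with a zero would be an eigenvector of $K_{n+1}$, and hence of $K_{n+1}^{-1}$. Therefore $\ell_{n+1}(\rho)<\ell_n(\rho)$, and in particular $\ell_n(\rho)<1$ for $n\ge2$.

Let $n\ge2$, $0<\sigma<1$ and $\ell=\ell_n(\rho)$. The Schur product theorem gives
$$K_n(\sigma\rho)-\ell I=(K_n(\rho)-\ell I)\circ K_n(\sigma)\succeq(1-\ell)\,\ell_n(\sigma)I\succ0.$$
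So $\ell_n$ decreases strictly and continuously from $\ell_n(0)=1$ to $\ell_n(1)=0$. This proves existence, uniqueness and monotonicity in $\tau$. The limit of $\rho_\tau$ solves $\frac{1-\rho}{1+\rho}=1-q$, so it equals $q/(2-q)$. This exceeds $q^2$ because $q(2-q)<1$.

As $q\to1$ we have $\rho_\tau\to1$. Then $(1-\rho_\tau^2)K_{\tau+2}(\rho_\tau)^{-1}$ tends to the Laplacian of a path on $\tau+2$ vertices, whose largest eigenvalue is $2+2\cos\frac\pi{\tau+2}$. Hence $(1-\rho_\tau^2)/(1-q)$ tends to this number, which gives the last claim. □

For example, $\rho_1(q)=q/\sqrt{2-q}$.

## 3 Anderson Acceleration as a Toeplitz Eigenvalue Problem

Throughout this section, $1\le\tau<\infty$, $q\in(0,1)$ and $\rho=\rho_\tau(q)$. We write
$$B=K_{\tau+2}(\rho)-(1-q)I.$$
By Lemma 1, $B$ is positive semidefinite and singular, and its leading block of order $\tau+1$ is positive definite. Its diagonal entries equal $q$.

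### 3.1 The Guarantee for `FedAvg`, `FedProx` and `FedRP`

**Theorem 1** *Let $\mathsf T$ satisfy* (4). *From any given window, Anderson acceleration with memory $\tau$ satisfies*
$$\|r_{t+1}\|\le q\,\rho^{\,t-2\tau}\min_{0\le j\le\tau}\|r_j\|\qquad(t\ge2\tau).$$
*In particular, $\limsup_t\|w_t-w^*\|^{1/t}\le\rho_\tau(q)$.*

The idea is to invert $y_t$ in the unit sphere. This turns (3) into a matrix inequality that is linear in the numbers $\|y_t\|^{-2}$.

*Proof* Since $\mathsf T$ is affine, $r_{t+1}=My_t$ for $t\ge\tau$. Thus
$$\|y_{t+1}\|\le\|r_{t+1}\|\le q\|y_t\|.$$
Once some $y_t$ vanishes, all later residuals vanish. It therefore suffices to consider indices before this happens. Put $h_t=y_t/\|y_t\|^2$ and $\nu_t=\|h_t\|^2=\|y_t\|^{-2}$. The sequence $\nu_t$ is nondecreasing.

If $\tau\le s<t\le s+\tau+1$, then $s+1\in J_t$, and (3) gives $\langle y_t,My_s\rangle=\|y_t\|^2$. Equivalently,
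$$\langle h_t,Mh_s\rangle=\nu_s.$$
We also have $\langle h_s,Mh_s\rangle\le q\nu_s$.

For $t\ge\tau$, let $\Gamma_t$ be the matrix indexed by $0\le i,j\le\tau+1$ with diagonal entries $q\nu_{t+i}$ and off-diagonal entries $\nu_{t+\min(i,j)}$. Since $M$ is symmetric, $\Gamma_t$ equals $(\langle h_{t+i},Mh_{t+j}\rangle)_{i,j}$ plus a nonnegative diagonal matrix. Since $M\succeq0$, it follows that $\Gamma_t\succeq0$.

Take $v\ne0$ with $Bv=0$, and define
$$\omega_s=\sum_{i,j\ge s}v_iB_{ij}v_j\ge0\qquad(0\le s\le\tau+2).$$
Then $\omega_0=\omega_{\tau+2}=0$. Because $B$ has a positive diagonal, $v$ has at least two nonzero entries. If $s$ is the last index with $v_s\neq0$, then $s\ge1$ and $\omega_s=qv_s^2>0$.

We test $\Gamma_t$ on the vector $c_i=\rho^iv_i$ and group the terms by their smaller index:
$$0\le c^\top\Gamma_tc=\sum_{s=0}^{\tau+1}\rho^{2s}\nu_{t+s}\Big(qv_s^2+2v_s\sum_{j>s}\rho^{j-s}v_j\Big)=\sum_{s=0}^{\tau+1}\rho^{2s}\nu_{t+s}(\omega_s-\omega_{s+1}).$$
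After multiplication by $\rho^{2t}$, this says that $\Phi_{t+1}\ge\Phi_t$, where
$$\Phi_t=\sum_{s=0}^{\tau}\omega_{s+1}\,\rho^{2(t+s)}\nu_{t+s}.$$
Let $C=\sum_{s=0}^\tau\omega_{s+1}\rho^{2s}>0$. As $\nu$ is nondecreasing,
$$C\rho^{2t}\nu_{t+\tau}\ge\Phi_t\ge\Phi_\tau\ge C\rho^{2\tau}\nu_\tau\qquad(t\ge\tau).$$
Hence $\|y_t\|\le\rho^{t-2\tau}\|y_\tau\|$ for $t\ge2\tau$. The theorem follows from $\|y_\tau\|\le\min_{j\le\tau}\|r_j\|$ and $\|w_t-w^*\|\le\|r_t\|/(1-q)$. □

By Lemma 1, every additional stored vector strictly improves this guarantee.

### 3.2 The Worst Case as a Spiral

Suppose that all users hold the loss $\frac a2\|w\|^2$. For any $\eta$ and any of the five algorithms, we can choose $a>0$ so that one round acts on a common model as $w\mapsto qw$. This map already attains the bound.

**Theorem 2** *Let $\mathsf Tw=qw$ on $\mathbb R^{\tau+1}$. There is a window $w_0,\dots,w_\tau$ from which Anderson acceleration with memory $\tau$ gives $\|w_t\|=\rho_\tau(q)^t$ for all $t$. Any $\tau+1$ consecutive iterates are linearly independent.*

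*Proof* The matrix $B/q$ is positive semidefinite with rank $\tau+1$ and unit diagonal. It is therefore the Gram matrix of unit vectors $z_0,\dots,z_{\tau+1}\in\mathbb R^{\tau+1}$. Since it is Toeplitz, the families $z_0,\dots,z_\tau$ and $z_1,\dots,z_{\tau+1}$ have the same positive definite Gram matrix. So there is an orthogonal matrix $U$ with $Uz_j=z_{j+1}$ for $0\le j\le\tau$.

Define $w_t=\rho^tU^tz_0$. Any $\tau+1$ consecutive terms form a basis. For $t\ge\tau$ and $j\in J_t$,
$$\langle w_{t+1},w_j\rangle=\rho^{t+1+j}\,\frac{\rho^{t+1-j}}q=\frac{\|w_{t+1}\|^2}q.$$
Thus the affine hull of the window is the hyperplane $\{x:\langle w_{t+1},x\rangle=\|w_{t+1}\|^2/q\}$, whose point of least norm is $w_{t+1}/q$. Since $r_j=-(1-q)w_j$, the weights in (2) select this point. The output of (2) is then $w_{t+1}$, as required. □

We regard the case $\tau=1$ of Theorems 1 and 2 as due to [9]. The passage from a singular Toeplitz matrix to an orthogonal orbit is classical and goes back to Carathéodory; see [13]. Orthogonal orbits with prescribed moments are also used in [10], to build nonsymmetric maps on which acceleration brings no gain. In Theorem 2 the map is scalar, and the rotation is sustained by the acceleration itself.

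### 3.3 Step Size Warm-Up as a Source of Bad Windows

The window in Theorem 2 was chosen by an adversary. We now show that the server can produce it on its own. As in (2), the server stores each reply as it was received, and keeps it when the step size changes.

**Theorem 3** *There is an integer $S_0=S_0(\tau,q)$ with the following property. Let $S\ge S_0$, let $\eta_0,\dots,\eta_S$ be any distinct positive step sizes, and let $\eta_t=\eta_S$ for $t\ge S$. For each of `FedProx` and `FedRP`, there is a least-squares problem with $S+1$ users in dimension $4\tau+2$ such that:*

1. *the map with step size $\eta_S$ satisfies* (4) *with $M=qI$;*
2. *Anderson acceleration with memory $\tau$, started from the single model $w_0=0$, satisfies $\|w_t-w^*\|=\rho_\tau(q)^{t-S_0}$ for all $t\ge S_0$.*

Theorem 1 applies from round $S$ on. So for each such schedule, $\rho_\tau(q)$ is the exact worst-case factor from a single model, among problems whose final map satisfies (4). The proof rests on a lemma showing that suitable early replies can load any basis into the window.

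**Lemma 2** *Let $v_0,\dots,v_\tau\in\mathbb R^{4\tau+2}$ be linearly independent. There are an integer $S_0$, a model $w_0$ and replies $g_0,\dots,g_{S_0-1}$ with the following property. If $g_t=qw_t$ for $t\ge S_0$, then iteration* (2) *started from $w_0$ gives $w_{S_0+i}=v_i$ for $0\le i\le\tau$. The residuals in every window up to that point are linearly independent.*

*Proof* Prescribing replies is the same as prescribing residuals. We choose them so that (2) always selects the oldest entry of the window. The iterates then split into $\tau+1$ interleaved sequences that can be moved separately.

Let $W=\operatorname{span}(v_0,\dots,v_\tau)$. Choose an orthonormal basis of $W^\perp$ consisting of a vector $e$ and vectors $e_{c,l}$, where $c\in\mathbb Z/3\mathbb Z$ and $1\le l\le\tau$. Let $N$ be a large integer and $P=6N\tau$.

*Targets.* For $1\le i\le\tau$, let $p_i\neq0$ be the point of least norm in the affine hull of $v_0,\dots,v_{i-1}$. Put
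$$a_i=1+\frac{\tau+i}{N^2},\qquad b_i=(1-q)^2\|p_i\|^2,\qquad G_0=v_0,\qquad G_i=v_i+\frac{a_i}{b_i}(v_i-qp_i).$$
The differences $D_l=G_l-G_{l-1}$ lie in $W$ and are bounded uniformly in $N$. They are nonzero, because $D_l$ has a positive coefficient on $v_l$.

*Increments.* For $0\le n\le P$ and $1\le l\le\tau$, begin with $d_{n,l}=(-1)^ne_{n\bmod3,\,l}/N$, so that $d_{n,l}+d_{n+3,l}=0$. Then, for each $j=0,\dots,N\tau-1$, take $l=1+(j\bmod\tau)$ and replace both $d_{6j+1,l}$ and $d_{6j+4,l}$ by $D_l/(2N)$. The resulting vectors have these properties:

- They are nonzero, orthogonal to $e$, and of norm $O(1/N)$.
- If $(n,l)\ne(n',l')$ and $|n-n'|\le2$, then $d_{n,l}\perp d_{n',l'}$.
- $\sum_{n=1}^Pd_{n,l}=D_l$.
- $d_{P-1,l}$ and $d_{P,l}$ lie in $W^\perp$ and have norm $1/N$.

Let $s_n=\sum_ld_{n,l}$. Since $\sum_n\|s_n\|^2=O(1/N)$, we can fix $N$ so that this sum is at most $1/16$.

Set $\sigma_P=1$. For $n=P-1,\dots,1$, let $\sigma_n$ be the larger root of
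$$\sigma_n(\sigma_{n+1}-\sigma_n)=\|s_{n-1}\|^2.\tag{6}$$
As long as $\sigma_{n+1}\ge3/4$, this root is real and $0<\sigma_{n+1}-\sigma_n\le4\|s_{n-1}\|^2$. By induction, all $\sigma_n$ are at least $3/4$.

*Residuals.* For $1\le n\le P$ and $0\le i\le\tau$, write $(n,i)$ for round $1+(n-1)(\tau+1)+i$. Let $S_0=1+P(\tau+1)$, and prescribe
$$r_0=\sigma_1e,\qquad r_{(n,i)}=\sigma_ne+s_{n-1}+\sum_{l\le i}d_{n,l}.$$
We claim that
$$\langle r_j,r_t\rangle=\|r_t\|^2\qquad\text{whenever }t<j\le t+\tau\text{ and }j<S_0.\tag{7}$$
This follows from orthogonality if $t=0$, or if $t$ and $j$ have the same $n$. In the remaining case, $t=(n,i)$ and $j=(n+1,i')$. The inner product is then $\sigma_n\sigma_{n+1}+\sum_{l\le i}\|d_{n,l}\|^2$, which equals $\|r_t\|^2$ by (6).

By (7), the oldest residual of a window and the successive differences in that window are mutually orthogonal. They are all nonzero, so the window is linearly independent. By (3) and (7), the oldest entry receives weight one. Hence $w_{(1,i)}=g_0$ and $w_{(n+1,i)}=g_{(n,i)}$, which gives
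$$g_{(P,i)}=w_0+r_0+\sum_{n=1}^Pr_{(n,i)}.$$
It follows that $g_{(P,l)}-g_{(P,l-1)}=D_l$. We choose $w_0$ so that $g_{(P,0)}=G_0$. Then $g_{(P,i)}=G_i$ for all $i$, and $w_{S_0}=G_0=v_0$.

*Transition.* Let $1\le i\le\tau$, and suppose that $w_{S_0+j}=v_j$ for $j<i$. The window that produces $w_{S_0+i}$ consists of two linearly independent groups of residuals:

- $r_{(P,i)},\dots,r_{(P,\tau)}$, which lie in $W^\perp$. Their affine hull has least-norm point $r_{(P,i)}$, of squared norm $a_i$.
- $-(1-q)v_j$ for $j<i$, which lie in $W$. Their affine hull has least-norm point $-(1-q)p_i$, of squared norm $b_i$.

If the first group has total weight $\theta$, the least possible squared residual is $\theta^2a_i+(1-\theta)^2b_i$. So $\theta=b_i/(a_i+b_i)$, and
$$w_{S_0+i}=\frac{b_iG_i+a_iqp_i}{a_i+b_i}=v_i.$$
This completes the induction. □

*Proof of Theorem 3* Apply Lemma 2 to the window of Theorem 2, embedded in $\mathbb R^{4\tau+2}$. We obtain a run $(w_t,g_t)$ with $g_t=qw_t$ and $\|w_t\|=\rho^{t-S_0}$ for $t\ge S_0$. It remains to find users who give these replies.

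Take $m=S+1$ users with equal weights and losses $f_i(w)=\frac{c_i}2\|w-\xi_i\|^2$. With $\alpha=1$ for `FedProx` and $\alpha=2$ for `FedRP`, the map with step size $\eta_t$ is
$$\mathsf T_tw=w-\frac\alpha m\sum_{i=1}^m\frac{c_i}{\eta_t^{-1}+c_i}\,(w-\xi_i).$$
Let $c_i=ic$. By continuity, some $c>0$ makes the linear part of $\mathsf T_S$ equal to $qI$.

The conditions $\mathsf T_tw_t=g_t$ for $t<S$ and $\mathsf T_S0=0$ form a square linear system for $\xi_1,\dots,\xi_m$. Up to scaling of the columns, its matrix is the Cauchy matrix $\big(1/(\eta_t^{-1}+c_i)\big)_{t,i}$. This matrix is invertible, because the $\eta_t$ are distinct and the $c_i$ are distinct. The resulting problem produces the prescribed run, with $w^*=0$. A translation moves $w_0$ to the origin. □

### 3.4 Comparison

Suppose that $\eta Q_i\preceq I$ for all $i$, and that `FedProx` has contraction factor $q$. Then `FedRP` has the same fixed point, and its factor is
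$$2q-1<q^2<\rho_\tau(q).$$
In the worst case over windows, plain `FedRP` is therefore faster than Anderson-accelerated `FedProx` with any finite memory.

Heavy-ball momentum tuned to $q$ has factor $(1-\sqrt{1-q})/(1+\sqrt{1-q})$ from any start [14, 11]. Table 1 collects these rates.

**Table 1** Worst-case factors over all initializations, for least squares with $\eta Q_i\preceq I$. Here $q$ is the factor of `FedProx`.

| Method | Factor at $q=0.9$ | Saving in rounds as $q\to1$ |
|---|---|---|
| `FedProx` | 0.9 | $1$ |
| with Anderson, $\tau=1$ | 0.8581 | $3/2$ |
| with Anderson, $\tau=2$ | 0.8415 | $1+1/\sqrt2$ |
| with Anderson, limit $\tau\to\infty$ | 0.8182 | $2$ |
| `FedRP` | 0.8 | $2$ |
| `FedProx` with heavy ball | 0.5195 | $\sim2/\sqrt{1-q}$ |

**A least-squares example for `FedSplit`**

Theorem 1 does not extend to the whole scheme (1). The obstruction of Lerman and Zhang [10], a multiple of an orthogonal matrix with suitable moments, can be realized by `FedSplit` with a constant step size and a single initial model.

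Index the coordinates of $\mathbb R^\tau$ modulo $\tau$, and define symmetric permutation matrices by $E_1e_j=e_{-j}$ and $E_2e_j=e_{1-j}$. Take two users with equal weights and Hessians given by $\eta Q_i=(I-qE_i)(I+qE_i)^{-1}\succ0$. Then `FedSplit` is the map
$$\mathsf Tu=qUu+r_0,\qquad U(u_1,u_2)=(E_2u_2,E_1u_1).$$
Here $U$ permutes the $2\tau$ coordinates in a single cycle, and the data $b_i$ can be chosen to give any $r_0$.

Let $C$ be the circulant matrix whose entries are $q^{\text{distance}}$ along this cycle. Its eigenvalues are
$$\frac{(1-q^2)\big(1-(-1)^lq^\tau\big)}{1-2q\cos(\pi l/\tau)+q^2}>0,\qquad 0\le l<2\tau.$$
Taking $r_0$ to be a column of $C^{1/2}$ gives $\langle U^jr_0,r_0\rangle=q^j\|r_0\|^2$ for $0\le j\le\tau$.

From $u_0=0$, the plain residuals are $r_t=q^tU^tr_0$. They are linearly independent in each window and satisfy $\langle r_t,r_j\rangle=\|r_t\|^2$ for $j\in J_t$. By (3), the newest entry always receives weight one. Accelerated `FedSplit` thus coincides with plain `FedSplit`, and its factor is exactly $q$.

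## 4 Acceleration Beyond Least Squares

For nonlinear contractions, local convergence of Anderson acceleration is known when the weights $\pi$ stay bounded [7]. Mai and Johansson [15] gave a smooth strongly convex example on which it fails to converge with $\tau=1$. We show that for $\tau\ge2$ there is no finite-horizon guarantee, even with identical users and a condition number arbitrarily close to one.

**Theorem 4** *Fix $\alpha\in(0,2]$, $\beta\in[0,2]$, $\gamma\in(0,1]$ and $\eta>0$ in* (1). *Let $2\le\tau\le\infty$, $N\ge3$, $\varepsilon>0$ and $X_3,\dots,X_N\in\mathbb R$. There are a unit vector $e\in\mathbb R^{N+1}$ and a strongly convex $C^\infty$ function $f$ with the following properties. Its condition number is at most $1+\varepsilon$, and its minimizer lies within $\varepsilon$ of the origin. If every user holds $f$, then Anderson acceleration from the single common model $w_0=e$ satisfies*
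$$\|w_t-X_te\|\le\varepsilon\qquad(3\le t\le N).$$

The statement is in the spirit of the prescribed GMRES convergence curves of [16]. The construction uses the classical instability of multipoint secant methods at nearly collinear points [17].

*Proof* With identical users, (1) acts on common models as $\mathsf T=\mathrm{id}+\theta(\mathsf P_f^\eta-\mathrm{id})$, where $\theta=\alpha\gamma$. Choose $a>0$ so that $c=\theta\eta a/(1+\eta a)$ differs from $1$. For the loss $\frac a2\|w\|^2$, the residual at $w$ is $-cw$.

Set $X_0=1$, $X_1=1-c$ and $X_2=0$. After moving each of $X_3,\dots,X_N$ by less than $\varepsilon/2$, we may assume that all $X_t$ are distinct.

*Weights.* Let $R_t=-cX_t$ for $t=0,1$. For $t=2,\dots,N-1$ in turn, choose $R_t$ within $\delta_1$ of $-cX_t$ so that the point $Z_t=(X_t,R_t)$ avoids two lines:

- the line through $Z_{t-2}$ and $Z_{t-1}$;
- if $t+2\le N$, the line through $Z_{t-1}$ and $(X_{t+2},0)$.

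These conditions exclude at most two values of $R_t$.

For $t\ge2$, let $\pi^{(t)}$ be the barycentric coordinates of $(X_{t+1},0)$ with respect to $Z_{t-2},Z_{t-1},Z_t$. Let $\pi^{(1)}=(1-1/c,\,1/c)$. Then, for $1\le t<N$,
$$\sum_j\pi^{(t)}_j=1,\qquad\sum_j\pi_j^{(t)}R_j=0,\qquad\sum_j\pi_j^{(t)}X_j=X_{t+1},\qquad\pi_t^{(t)}\ne0.\tag{8}$$
The last property holds for $t=2$ because $X_3\ne0$. For $t\ge3$ it follows from the second condition on $Z_{t-1}$.

*Enforcing the weights.* Let $e,e_0,\dots,e_{N-1}$ be an orthonormal basis, and set $v_0=p_0=e_0$. For $1\le t<N$, put
$$p_t=\tfrac12\big(p_{t-1}+\|p_{t-1}\|e_t\big),$$
and define $v_t$ by $\sum_j\pi_j^{(t)}v_j=p_t$. The vector $v_t$ lies in $\operatorname{span}(e_0,\dots,e_t)$ and has a nonzero $e_t$ component. So the $v_t$ are linearly independent.

By induction, $\langle p_t,v_j\rangle=\|p_t\|^2$ for all $j\le t$. For $j<t$, both sides equal $\frac12\|p_{t-1}\|^2$. The case $j=t$ then follows from the definition of $v_t$, because the weights sum to one.

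Prescribe the residuals $r_t=R_te+\delta_2v_t$ with $\delta_2>0$. By (8), $\sum_j\pi_j^{(t)}r_j=\delta_2p_t$, and this vector satisfies (3). Hence (2) selects exactly $\pi^{(t)}$. It follows from (8) that $w_t=X_te+O(\delta_2)$ for $t\le N$.

*The loss.* Put $z_t=w_t+r_t/\theta$. A differentiable convex function $f$ produces the prescribed residuals if
$$\nabla f(z_t)=-\frac{r_t}{\theta\eta}\qquad(0\le t<N).$$
Take $\delta_1$ small, and then $\delta_2$ small. The points $z_t$ are then arbitrarily close to the distinct points $X_te/(1+\eta a)$. The vectors $\Delta_t=-r_t/(\theta\eta)-az_t$ are arbitrarily small.

Fix a smooth cutoff $\chi$ that equals one near the origin. Let its support radius be less than half the smallest distance between the points $X_te/(1+\eta a)$. The function
$$f(w)=\frac a2\|w\|^2+\sum_{t<N}\chi(w-z_t)\,\langle\Delta_t,w-z_t\rangle$$
has the required gradients. It differs from $\frac a2\|w\|^2$ by an arbitrarily small amount in the $C^2$ norm, which gives the remaining claims. □

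Since $X_N$ is arbitrary, the error after $N\ge3$ rounds admits no dimension-free bound in terms of the initial error and the condition number. Without acceleration, the same algorithms contract linearly on these instances.

## 5 Conclusions

We computed the exact worst-case factor of windowed Anderson acceleration, over initial windows, for affine contractions with positive semidefinite linear part. On least squares this covers `FedProx`, and also `FedAvg` and `FedRP` with small steps. More memory always improves the factor, but the asymptotic saving in rounds stays below two. For `FedProx` and `FedRP`, a sufficiently long step size warm-up makes this worst case reachable from a single model. For non-quadratic losses and $\tau\ge2$, a dimension-free guarantee for the proximal algorithms requires a safeguard or an additional assumption.

Two questions remain open. The first is whether `FedProx` can attain $\rho_\tau(q)$ on least squares from a single model with a constant step size. A smaller worst-case factor in that setting would justify clearing the memory whenever the step size changes. The second is the exact factor for `FedRP` with large steps, where the linear part is indefinite.
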